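# Computing an element in the lexicographic pre-kernel with one linear program

Claude

*Autonomous unpublished manuscript*

**Abstract** Faigle, Kern and Kuipers (Math Meth Oper Res 63:427–433, 2006) proved that an element in the lexicographic pre-kernel of a game can be found in polynomial time if the minimum excess of any given allocation can. We give a simpler proof. It shows that the lexicographic pre-kernel is the set of optimal allocations of one explicit linear program, whose objective weights depend only on the number of players. Under the same assumption on the minimum excess, one application of the ellipsoid method solves this program efficiently.

**Keywords** Kernel · Lexicographic · Linear programming · Computational complexity

**AMS Classification** 90C05 · 91A12

## 1 Introduction

The *kernel* (Davis and Maschler 1965) asks that the surplusses of any two players against each other be balanced. The *nucleolus* (Schmeidler 1969) optimizes the sorted vector of excesses lexicographically. Applying the second principle to the surplusses gives the *lexicographic kernel*, a concept proposed by G. Kalai. It lies in both the kernel and the least core (see Maschler and Peleg 1976; Yarom 1981). The prefix "pre" indicates that individual rationality is not imposed.

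Faigle et al. (2006), improving on Faigle et al. (2001), showed that an element in the lexicographic pre-kernel is efficiently computable in every class of games whose minimum excess is efficiently computable. Their proof is the only one we know of. It proceeds in up to $O(n^2)$ rounds, where $n$ is the number of players. Each round solves one linear program to find the next surplus level and up to $O(n^2)$ more to find the pairs of players that are forced to this level. An averaging argument justifies the choice of pairs. Since each level becomes input to the later rounds, a final argument has to bound the sizes of the levels.

Here we prove the same theorem with a single linear program, which is written down in advance. The rounds, the search for forced pairs, the averaging and the analysis of intermediate numbers all disappear, and one application of Cramer's rule takes their place. Beyond elementary linear programming, we use only the equivalence of separation and optimization, on which the original proof also rests. We make no claim of a better running time.

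The ingredients have been used before. Kohlberg (1972) obtained the nucleolus from one linear program by giving the sorted excesses rapidly decreasing weights. Puerto and Perea (2013) did so using sums of the $k$ worst excesses. For general lexicographic max-min problems, such weights appear in Yager (1997) and such partial sums in Ogryczak and Śliwiński (2006). Henzinger et al. (2022) separate partial sum constraints by sorting, within a sequence of linear programs. Our contribution is to apply these ideas to the surplusses. There are only $n(n-1)$ of them, so the resulting program has polynomial dimension and weights of polynomial size.

## 2 Basic definitions

A *game* $(N,c)$ consists of a player set $N=\{1,\dots,n\}$ and a cost function $c:2^N\to\mathbb R$ with $c(\emptyset)=0$. We assume $n\ge 2$, the case $n=1$ being trivial. Writing $x(S)=\sum_{i\in S}x_i$, the set of *allocations* is

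$$X=\{x\in\mathbb R^n \mid x(N)=c(N)\}.$$

For $x\in X$, the *excess* of a coalition $S\subseteq N$ and the *minimum excess* are

$$e(S,x)=c(S)-x(S),\qquad e_{\min}(x)=\min_{S\ne\emptyset,N}e(S,x).$$

There are $m=n(n-1)$ ordered pairs $(i,j)$ of distinct players. Say that $S$ *separates* $(i,j)$ if $i\in S$ and $j\notin S$. The *surplus* of $i$ against $j$ is

$$s_{ij}(x)=\min\{e(S,x)\mid S\text{ separates }(i,j)\}.$$

Let $\theta(x)\in\mathbb R^m$ list the surplusses in nondecreasing order, and let $\succeq$ denote the lexicographic order. The *lexicographic pre-kernel* is

$$\mathcal K_{\rm lex}(c)=\{x\in X\mid \theta(x)\succeq\theta(y)\text{ for all }y\in X\}.$$

## 3 The computational model

We work in the model of Faigle et al. (2006). Fix a class $\mathcal C$ of games with rational costs. A game in $\mathcal C$ is given by $N$, an oracle for $c$, and an upper bound $\langle c\rangle$ on the binary size of every cost value. In particular, $|c(S)|\le 2^{\langle c\rangle}$. An algorithm is *efficient* if its number of bit operations and oracle calls is polynomial in $n$, $\langle c\rangle$ and the size of any further input. The assumption on $\mathcal C$ is:

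**(CCM)** Given $(N,c)\in\mathcal C$ and a rational $x\in X$, the value $e_{\min}(x)$ can be computed efficiently.

The following consequence is due to Faigle et al. (2001). We include a proof, by the usual devices of a large penalty and self-reduction.

**Lemma 3.1** *Assume (CCM). Given a rational $x\in X$ and a pair $(i,j)$, one can efficiently find a coalition $S$ that separates $(i,j)$ and satisfies $e(S,x)=s_{ij}(x)$.*

*Proof* For nonempty $A\subseteq N\setminus\{j\}$, put

$$f(A)=\min\{e(S,x)\mid A\subseteq S\subseteq N\setminus\{j\}\}.$$

All excesses at $x$ lie in $[-R,R]$, where $R=2^{\langle c\rangle}+\sum_a|x_a|$. Obtain $y\in X$ from $x$ by adding $2R$ to each coordinate in $A$ and subtracting $2R|A|$ from coordinate $j$. The excess of $S$ drops by exactly $2R|A|$ if $A\subseteq S\subseteq N\setminus\{j\}$, and by at most $2R|A|-2R$ otherwise. Hence $f(A)=e_{\min}(y)+2R|A|$, which is efficiently computable.

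Start with $A=\{i\}$, so that $f(A)=s_{ij}(x)$. Examine each player other than $i,j$ once, and add that player to $A$ if this leaves $f(A)$ unchanged. Let $S\supseteq A$ attain the minimum $f(A)$ for the final set $A$. Any member of $S\setminus A$ would have been added when it was examined. So $A=S$ is the required coalition. □

We also need the equivalence of separation and optimization (Grötschel et al. 1988, Theorem 6.4.9), in the following form.

> Let $P\subseteq\mathbb R^p$ be a polyhedron defined by rational linear inequalities, each of size at most $\varphi$. Suppose that an oracle, given $z\in\mathbb Q^p$, either confirms $z\in P$ or returns a defining inequality that $z$ violates. Given $p$, $\varphi$ and $w\in\mathbb Q^p$, one can find a maximizer of $w^Tz$ over $P$, if one exists, with a number of bit operations and oracle calls polynomial in $p$, $\varphi$ and the size of $w$.

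The polyhedron need not be bounded or full-dimensional.

## 4 The lexicographic pre-kernel

**Theorem 4.1** (Faigle et al. 2006) *For every class $\mathcal C$ satisfying (CCM), there is an efficient algorithm that, given $(N,c)\in\mathcal C$, finds an element of $\mathcal K_{\rm lex}(c)$.*

For the proof, we replace $\theta(x)$ by its vector $\sigma(x)$ of partial sums,

$$\sigma_k(x)=\theta_1(x)+\dots+\theta_k(x),\qquad k=1,\dots,m.$$

Two vectors first differ at the same index, and by the same amount, as their vectors of partial sums. So $\mathcal K_{\rm lex}(c)$ is the set of lexicographic maximizers of $\sigma$ over $X$.

Call a sequence $(S_1,\dots,S_k)$ of coalitions a *$k$-list* if there are $k$ distinct pairs such that $S_h$ separates the $h$-th pair for every $h$. Coalitions may repeat. Since $\sigma_k(x)$ is the smallest sum of the surplusses of $k$ distinct pairs,

$$\sigma_k(x)=\min\{e(S_1,x)+\dots+e(S_k,x)\mid (S_1,\dots,S_k)\text{ is a $k$-list}\}.\tag{1}$$

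Put $K=n^{4n^2}$ and consider the following linear program in the $n+m=n^2$ variables $(x,t)$:

$$
\begin{aligned}
\max\quad&\sum_{k=1}^m K^{-k}\,t_k\\
\text{s.t.}\quad& t_k\le e(S_1,x)+\dots+e(S_k,x)\quad\text{for all $k\le m$ and all $k$-lists},\\
&x(N)=c(N).
\end{aligned}\tag{2}
$$

By (1), its constraints say exactly that $x\in X$ and $t\le\sigma(x)$ componentwise. The coefficients of the variables in these constraints are integers of absolute value at most $m$.

**Proposition 4.2** *For every game, program (2) has an optimal solution. Its optimal solutions are exactly the points $(x,\sigma(x))$ with $x\in\mathcal K_{\rm lex}(c)$.*

*Proof* The program is feasible. It is bounded because $\theta(x)$ is nondecreasing and $s_{ij}(x)\le c(\{i\})-x_i$, so that every $x\in X$ satisfies

$$\frac{\sigma_k(x)}{k}\le\frac{\sigma_m(x)}{m}\le\frac1n\Big(\sum_{i\in N}c(\{i\})-c(N)\Big).$$

Let $(x,t)$ be any optimal solution. Since the weights are positive, $t=\sigma(x)$.

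Suppose that $\sigma(y)\succ t$ for some $y\in X$, and let $k$ be the first index at which these vectors differ. Consider the following system for a direction $(d,u)\in\mathbb R^n\times\mathbb R^m$:

$$
\begin{aligned}
&u_l+d(S_1)+\dots+d(S_l)\le0\quad\text{for each inequality of (2) that is tight at }(x,t),\\
&d(N)=0,\qquad u_1=\dots=u_{k-1}=0,\qquad u_k=1.
\end{aligned}\tag{3}
$$

As $(y,\sigma(y))$ is feasible for (2), a positive multiple of $(y-x,\ \sigma(y)-t)$ solves (3).

System (3) has $n^2$ unknowns, and all its data are integers of absolute value at most $m$. Like every solvable linear system, it has a basic solution, obtained by solving a nonsingular square subsystem with equality and setting the other unknowns to zero. By Cramer's rule, each entry of such a solution $(d,u)$ has absolute value at most $(n^2)!\,m^{n^2}\le K-1$.

For small $\varepsilon>0$, the point $(x,t)+\varepsilon(d,u)$ is feasible for (2). Its objective value exceeds that of $(x,t)$ by

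$$\varepsilon\sum_{l=k}^mK^{-l}u_l\ \ge\ \varepsilon\Big(K^{-k}-(K-1)\sum_{l=k+1}^mK^{-l}\Big)=\varepsilon K^{-m}>0,$$

a contradiction. Hence $x\in\mathcal K_{\rm lex}(c)$. Conversely, every $x'\in\mathcal K_{\rm lex}(c)$ has $\sigma(x')=\sigma(x)$, so $(x',\sigma(x'))$ is optimal too. □

*Proof of Theorem 4.1* It remains to solve (2) efficiently. The constant term of each constraint is a sum of at most $m$ cost values, so each constraint has size $O(n^2(\log n+\langle c\rangle))$. Each weight $K^{-k}$ has size $O(n^4\log n)$.

To separate a rational point $(x,t)$, first test $x(N)=c(N)$. If this fails, it supplies a violated inequality. Otherwise, use Lemma 3.1 to find a minimizing coalition for each of the $m$ pairs, and sort these coalitions as $S_1,\dots,S_m$ by nondecreasing excess. For each $k$, the sequence $(S_1,\dots,S_k)$ is a $k$-list whose excesses sum to $\sigma_k(x)$. So either $t\le\sigma(x)$ and the point is feasible, or one of these $m$ lists gives a violated inequality.

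The result quoted in Sect. 3 now yields an optimal solution $(x,t)$ of (2) efficiently, and $x\in\mathcal K_{\rm lex}(c)$ by Proposition 4.2. □

**Remark** Suppose that the set $X^*=\{x\in X\mid x_i\le c(\{i\})\text{ for all }i\}$ of individually rational allocations is nonempty. Adding its $n$ inequalities to (2) only adds constraints of the form $d_i\le0$ to (3). Under (CCM), the same proof therefore finds an element of the lexicographic kernel, that is, a lexicographic maximizer of $\theta$ over $X^*$.
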